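# A Short Proof of Identifiability in Location-Scale Random Effects Models

Claude

*Autonomous unpublished manuscript*

Hart and Cañette (2011) showed, under regularity conditions, that four replicates identify the error distribution in a location-scale random effects model. Their argument recovers the scale distribution by a theorem of Reiersøl, normalizes it, and removes it by deconvolution. We give a short, self-contained proof in which the scale distribution is never recovered. The errors are assumed to have mean 0, variance 1, and a characteristic function with no interval of zeros. The locations and the positive scales are independent of the errors and otherwise arbitrary. The original theorem is a special case.

**Key Words:** Cauchy's functional equation; Characteristic function; Mellin transform; Repeated measurements.

## 1. INTRODUCTION

When many small datasets differ only in location and scale, one may hope to learn their common shape by pooling them. The model for this situation is

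$$X_{kj}=\mu_k+\sigma_k\epsilon_{kj},\qquad k=1,\ldots,p,\quad j=1,\ldots,n, \tag{1.1}$$

with the following assumptions.

A1. The effects $(\mu_k,\sigma_k)$ are a random sample from a distribution on $\mathbb R\times(0,\infty)$.

A2. The errors $\epsilon_{kj}$ are a random sample from a distribution $F$ with mean 0 and variance 1.

A3. The two samples are independent of each other.

Following Hart and Cañette (2011), we call (1.1) the *location-scale random effects* (LSRE) model, and the *location random effects* (LRE) model if $\sigma_k$ is a constant. Identifiability concerns the distribution of one dataset, so we drop the index $k$. The characteristic function (cf) of $F$ is denoted by $\psi$. We say that $F$ is *identifiable* from a statistic if every model of the same kind that gives the statistic the same distribution has error distribution $F$. The competing model, whose ingredients carry an asterisk, need only satisfy A1–A3.

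Theorem 2 of Hart and Cañette (2011) states that $F$ is identifiable from $(X_1,\ldots,X_4)$ in the LSRE model if each of $\log\sigma$, $\epsilon_1$, and $\log|\epsilon_1-\epsilon_2|$ has a density and a cf with countably many zeros. The only earlier proof known to us is the one they sketch, which has four stages. The theorem of Reiersøl (1950), applied to $\log|X_1-X_2|$ and $\log|X_3-X_4|$, gives the density of $\sigma$ up to scale. A second moment fixes the scale. Deconvolution gives the density of a residual formed from the errors. Finally their Theorem 1, on the LRE model, gives $F$. Along the way $E\log|\epsilon_1-\epsilon_2|$ and $E\sigma^2$ are taken to be finite.

We keep their idea of using two disjoint differences and a residual, and our other tools also have precedents. Reducing an identification problem to Cauchy's equation for a ratio of cf's is the method of Kotlarski (1967). For additive models, Evdokimov and White (2012), Gaillac and Gautier (2021), Gassiat, Le Corff, and Lehéricy (2022), and Capitao-Miniconi, Gassiat, and Lehéricy (2024) replaced conditions on zeros by tail or moment conditions, under which a cf is determined by its values near 0. Liu (2018) used Mellin transforms to identify a scale distribution when the errors are Gaussian. Our observation is that in the LSRE model, A2 already supplies the tail condition needed for the Mellin transform of a residual. It therefore suffices to work near the origin, where the scale factor can simply be divided out.

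This article makes the following contributions.

C1. We replace the first three stages of the original proof by one identity, (3.2), applied to a product of differences and to a residual. The last stage is also proved in full, so that only textbook analysis is assumed.

C2. Of the original conditions beyond A1–A3, the proof uses only that $\psi$ has no interval of zeros.

C3. Two examples show that in the resulting theorem this condition cannot be omitted, and that differences among three observations cannot replace differences among four.

Section 2 treats the LRE model, and Section 3 proves the main theorem. Section 4 compares the two proofs and gives the examples.

## 2. THE LOCATION RANDOM EFFECTS MODEL

The following is Theorem 1 of Hart and Cañette (2011). We have not seen their proof, which is in an online supplement, and claim no novelty for the iteration below. Related results for linear forms with positive coefficients were given by Belomestny (2003).

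**Theorem 1.** *In an LRE model with $n\ge3$, if $\psi$ has no interval of zeros, then $F$ is identifiable from the residual $X_1-(X_2+\cdots+X_n)/(n-1)$.*

*Proof.* Put $m=n-1\ge2$. The residual has variance $\sigma^2(1+1/m)$, so a competing model has $\sigma^*=\sigma$. Hence

$$\psi(t)\psi(-t/m)^m=\psi^*(t)\psi^*(-t/m)^m\qquad\text{for all } t. \tag{2.1}$$

Choose $a>0$ so that neither cf has a zero in $(-a,a)$. On that interval the ratio $q=\psi^*/\psi$ satisfies $q(t)=q(-t/m)^{-m}=q(t/m^2)^{m^2}$. Both distributions have mean 0, so $q(s)=1+o(s)$ as $s\to0$. Letting $N\to\infty$ through powers of $m^2$, we get

$$q(t)=q(t/N)^N=\{1+o(1/N)\}^N\longrightarrow1 .$$

Thus $\psi=\psi^*$ on $(-a,a)$.

For $|t|<ma$, equation (2.1) now reads $\{\psi(t)-\psi^*(t)\}\psi(-t/m)^m=0$. The second factor is nonzero on a dense set, so $\psi=\psi^*$ on $(-ma,ma)$ by continuity. Repeating this step covers the line. ∎

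## 3. THE LOCATION-SCALE RANDOM EFFECTS MODEL

### 3.1 IDENTIFIABILITY FROM FOUR OBSERVATIONS

**Theorem 2.** *In an LSRE model with $n\ge4$, if $\psi$ has no interval of zeros, then $F$ is identifiable from $(X_2-X_1,\,X_3-X_1,\,X_4-X_1)$, and hence from $(X_1,\ldots,X_4)$.*

A countable set contains no interval, so this includes Theorem 2 of Hart and Cañette (2011).

For real $y$ and complex $z$, write $y_+^z=e^{z\log y}$ if $y>0$ and $y_+^z=0$ otherwise. We use a classical uniqueness property of Mellin transforms (compare Lukacs 1970, chap. 11), whose proof is included in Section 3.2.

**Lemma 1.** *Two integrable random variables $Y$ and $Z$ have the same distribution if, for all real $t$ near 0,*

$$E\,Y_+^{it}=E\,Z_+^{it}\qquad\text{and}\qquad E(-Y)_+^{it}=E(-Z)_+^{it}. \tag{3.1}$$

*Proof of Theorem 2.* Suppose that two models give the differences the same joint distribution. Define

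$$r(t)=\frac{E\,\sigma^{it}}{E\,(\sigma^*)^{it}}\qquad\text{and}\qquad u(t)=E(\epsilon_1-\epsilon_2)_+^{it}.$$

The three expectations are continuous in $t$, and at $t=0$ they equal $1$, $1$, and $P(\epsilon_1>\epsilon_2)>0$. Fix an interval $I=(-\delta,\delta)$ on which none of them vanishes.

Say that a bounded Borel function $H$ on $\mathbb R^4$ has *degree* $t$ if

$$H(a+bx_1,\ldots,a+bx_4)=b^{it}H(x_1,\ldots,x_4)\qquad\text{for all } a\in\mathbb R,\ b>0 .$$

Write $X=(X_1,\ldots,X_4)$ and $\epsilon=(\epsilon_1,\ldots,\epsilon_4)$. The variable $H(X)=\sigma^{it}H(\epsilon)$ is a function of the differences, so it has the same mean in both models. By A3,

$$EH(\epsilon^*)=r(t)\,EH(\epsilon)\qquad\text{for every } H \text{ of degree } t\in I. \tag{3.2}$$

First take $H(x)=(x_1-x_2)_+^{is}(x_3-x_4)_+^{it}$, where $s,t,s+t\in I$. It has degree $s+t$. Its factors have degrees $s$ and $t$, and are independent when evaluated at the errors. Applying (3.2) to the product, and then to each factor, gives

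$$r(s+t)\,u(s)u(t)=EH(\epsilon^*)=r(s)u(s)\cdot r(t)u(t).$$

So $r(s+t)=r(s)r(t)$, which is Cauchy's equation. The continuous logarithm of $r$ that vanishes at 0 is therefore additive on $I$, and hence linear. Its slope is purely imaginary because $r(-t)=\overline{r(t)}$. Thus $r(t)=c^{it}$ on $I$ for some $c>0$.

Next let $w(x)=x_1-(x_2+x_3)/2$ and take $H=(\pm w)_+^{it}$. For either sign, (3.2) becomes

$$E\{\pm w(\epsilon^*)\}_+^{it}=E\{\pm c\,w(\epsilon)\}_+^{it},\qquad t\in I .$$

By Lemma 1, $w(\epsilon^*)$ has the distribution of $c\,w(\epsilon)$. Both $w(\epsilon)$ and $w(\epsilon^*)$ have variance $3/2$, so $c=1$. Theorem 1, applied with $n=3$ to the errors themselves, gives $F^*=F$. ∎

### 3.2 PROOF OF LEMMA 1

On the strip $0\le\operatorname{Re}z\le1$ we have $|y_+^z|\le1+|y|$. Hence $f(z)=EY_+^z-EZ_+^z$ is continuous on the strip and analytic in its interior. By (3.1), $f$ vanishes on a segment of the imaginary axis. The Schwarz reflection principle continues $f$ analytically across that segment, and the identity theorem gives $f\equiv0$.

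In particular, $f(it)=0$ for every real $t$. This says that the finite measures $P(Y>0,\ \log Y\in\cdot\,)$ and $P(Z>0,\ \log Z\in\cdot\,)$ have the same Fourier transform. The distributions of $Y$ and $Z$ therefore agree on $(0,\infty)$. The same argument for $-Y$ and $-Z$ covers $(-\infty,0)$, and the remaining mass is at 0. ∎

## 4. DISCUSSION

The proof is now complete. We close by comparing it with the original and examining the two remaining hypotheses.

### 4.1 COMPARISON WITH THE ORIGINAL ARGUMENT

The original argument determines the cf of $\log\sigma$ on the whole line and then divides by it. It must therefore get past the zeros of that cf and of the cf of $\log|\epsilon_1-\epsilon_2|$. Reiersøl's theorem, the deconvolution step, and two of the three conditions on zeros serve this purpose.

Identity (3.2) is used only on an interval where there are no zeros, so all of these are avoided, at the cost of Lemma 1. The test functions are bounded, so densities and logarithmic moments do not arise. The constant $c$ is fixed by the variance of the errors, so no moment of $\sigma$ is needed. The condition on $\psi$ is used once, in the last paragraph of the proof of Theorem 1.

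### 4.2 INTERVALS OF ZEROS

The condition on $\psi$ cannot be omitted for any $n$. The example is of a classical kind (compare Feller 1971, sec. XV.2a). Let $h$ be the density proportional to $\{\sin(x/4)/x\}^4$. It has mean 0, finite variance $v^2$, and a cf $\chi$ that vanishes outside $[-1,1]$. For $K>n+1$, the two distinct densities $h(x)(1\pm\cos Kx)$ have cf's

$$\chi_\pm(t)=\chi(t)\pm\tfrac12\{\chi(t-K)+\chi(t+K)\}.$$

These agree with $\chi$ near 0, so both densities have mean 0 and variance $v^2$.

Let $X_j=\mu+v\epsilon_j$, where $\mu$ has density $h$ and $v\epsilon_j$ has cf $\chi_\pm$. The joint cf of the data is $\chi(\sum t_j)\prod\chi_\pm(t_j)$. Its expansion has one term for each $k\in\{-1,0,1\}^n$, proportional to

$$(\pm1)^{\sum k_j}\,\chi\Big(\sum t_j\Big)\prod\chi(t_j-k_jK).$$

A nonzero term has $K|\sum k_j|\le n+1$, which forces $\sum k_j=0$. The two signs thus give the data the same distribution.

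### 4.3 THREE REPLICATES

In contrast with Theorem 1, differences among three observations need not identify $F$ in the LSRE model, even when $\psi$ has no zeros. Our example is built on the perpetuity identity for Dickman-type distributions (see Vervaat 1979). Define

$$\phi(t)=\exp\left\{\int_0^1\frac{\cos 2tx-1}{4x}\,dx\right\}\qquad\text{and}\qquad\phi^*(t)=\phi(t)\cos t .$$

By the Lévy–Khintchine formula $\phi$ is a cf, and hence so is $\phi^*$. Both distributions are symmetric, with variances $1/2$ and $3/2$.

We have $t\phi'(t)/\phi(t)=(\cos2t-1)/4$. If $t_1+t_2+t_3=0$, then $1+\sum\cos2\lambda t_j=4\prod\cos\lambda t_j$, and so

$$\frac{d}{d\lambda}\Big\{\lambda\prod_{j=1}^3\phi(\lambda t_j)\Big\}=\frac{1+\sum_j\cos2\lambda t_j}{4}\prod_{j=1}^3\phi(\lambda t_j)=\prod_{j=1}^3\phi^*(\lambda t_j).$$

Integrating over $0\le\lambda\le1$ gives $\prod\phi(t_j)=E\prod\phi^*(Ut_j)$, where $U$ is uniform on $(0,1)$.

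Let $F$ and $F^*$ be the two distributions rescaled to variance 1, and take $\mu=\mu^*=0$, $\sigma=\sqrt{1/2}$, and $\sigma^*=U\sqrt{3/2}$. The last identity says that $(X_2-X_1,X_3-X_1)$ has the same distribution in the two models. Yet $F\ne F^*$, since $\phi$ has no zeros while $\phi^*$ has isolated ones.

We do not know whether the full distribution of $(X_1,X_2,X_3)$ identifies $F$ under the condition of Theorem 2. The example shows that a proof would have to use more than the differences.

## REFERENCES

Belomestny, D. (2003), "Constraints on Distributions Imposed by Properties of Linear Forms," *ESAIM: Probability and Statistics*, 7, 313–328.

Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2024), "Deconvolution of Repeated Measurements Corrupted by Unknown Noise," arXiv:2409.02014.

Evdokimov, K., and White, H. (2012), "Some Extensions of a Lemma of Kotlarski," *Econometric Theory*, 28, 925–932.

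Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), New York: Wiley.

Gaillac, C., and Gautier, E. (2021), "Nonparametric Classes for Identification in Random Coefficients Models When Regressors Have Limited Variation," arXiv:2105.11720.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303–323.

Hart, J. D., and Cañette, I. (2011), "Nonparametric Estimation of Distributions in Random Effects Models," *Journal of Computational and Graphical Statistics*, 20, 461–478.

Kotlarski, I. (1967), "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Liu, L. (2018), "Density Forecasts in Panel Data Models: A Semiparametric Bayesian Perspective," arXiv:1805.04178.

Lukacs, E. (1970), *Characteristic Functions* (2nd ed.), London: Griffin.

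Reiersøl, O. (1950), "Identifiability of a Linear Relation Between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Vervaat, W. (1979), "On a Stochastic Difference Equation and a Representation of Non-Negative Infinitely Divisible Random Variables," *Advances in Applied Probability*, 11, 750–783.
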